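# Two-User Multiple Access Channels with Cooperative Encoders and Channel Matrices Unknown to the Decoder

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study the two-user Multiple Access Channel (MAC) whose i.i.d. channel matrix is known, causally or non-causally, to both encoders but not to the decoder. The main result concerns uniformly random full-rank matrices over $\mathbb F_q$, with $M$ antennas per encoder and at least $2M$ at the decoder. With $Q=q^M$, the capacity region with a common message is $R_0+2R_1+2R_2\le 2\log Q$, up to $O((\log Q)^{5/6})$ bits. Thus, for large $Q$, the decoder's ignorance halves the private sum capacity, time sharing is asymptotically optimal, and each bit of state-independent conferencing restores half a bit. For the real Rayleigh-fading Gaussian MAC in which the second encoder has no private message, or has at least as many antennas as the decoder, we express the weighted sum capacities, within $O(\log\log P)$, through the norm of a Kakeya maximal operator. We also find the exact capacity region of every deterministic MAC with degraded message sets and non-causal state information at both encoders.**

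## I. INTRODUCTION

The encoders of a MAC may cooperate through a common message [1] or through a conference held before transmission [2]. We call these models the MACCM and the MACCE. For one encoder with Channel State Information (CSI), the capacity was found by Shannon [3] in the causal case and by Gel'fand and Pinsker [4] in the non-causal case. Costa [5] showed that non-causally known additive interference costs nothing on the Gaussian channel.

Khosravi-Farsani and Marvasti [6] gave inner bounds for the MACCM and the MACCE when both encoders, but not the decoder, know the state. They also extended Costa's result to these channels; see also [7]. Their converse gives the state to the decoder, so it is tight only when the decoder's ignorance costs nothing. Other capacity results inform only one encoder [8], or inform the decoder as well [9]. Converses for the model of [6] are difficult because the encoders can jointly precode against the state and jointly describe it to the decoder [10], [11].

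In this paper, the state is the channel matrix. A single user loses little from an uninformed decoder, since it can invert its channel. We ask whether two users can still be received simultaneously, and how much cooperation this takes. This is the uplink counterpart of the conjecture of Lapidoth, Shamai and Wigger [12], proved by Davoodi and Jafar [13]; see also [14]. Those downlink arguments compare two receivers and rely on inputs that do not depend on the channel realization. Neither feature is present here.

We answer the question for the symmetric finite-field channel as $Q\to\infty$. The two standard outer bounds, which inform the decoder or merge the encoders, both allow the sum rate $2\log Q$. We show that the sum capacity is $(1+o(1))\log Q$, and we determine the whole region, to the same accuracy, under both kinds of cooperation. For Rayleigh fading, we obtain matching bounds when the second encoder has no private message or has at least as many antennas as the decoder. The remaining Gaussian case is left open.

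Section II defines the models. Section III-A treats the MACCM, Section III-B treats the MACCE, and Section IV concludes.

## II. CHANNEL MODELS AND DEFINITIONS

We write $[n]=\{1,\dots,n\}$, $Y_J=(Y_t)_{t\in J}$ and $x^+=\max(x,0)$. Entropy is $H$ and differential entropy is $h$. Logarithms are binary unless stated otherwise.

*Definition:* A MAC with CSI is a memoryless channel $\mathbb P(y|x_1,x_2,s)$ whose states are i.i.d. and independent of the messages. We use two particular channels. In both, the state is $S=G=[G_1\ G_2]$.

- The *finite-field channel* is
$$Y=G_1X_1+G_2X_2,\qquad X_i\in\mathbb F_q^M,\quad Y\in\mathbb F_q^N,\quad N\ge 2M,\tag{1}$$
where $G$ is uniform over the $N\times 2M$ matrices of rank $2M$. We put $Q=q^M$.
- The *Gaussian channel* is
$$Y=G_1X_1+G_2X_2+Z,\qquad X_i\in\mathbb R^{M_i},\quad Y\in\mathbb R^N,\tag{2}$$
where all entries of $G$ and $Z$ are independent standard Gaussians, and $\frac1n\sum_t\mathbb E|X_{i,t}|^2\le P$.

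*A) The MACCM with CSI:* The messages $W_0,W_1,W_2$ are independent and uniform, with rates $R_0,R_1,R_2$. The input $X_{i,t}$ is a function of $(W_0,W_i,S^n)$ for non-causal CSI, and of $(W_0,W_i,S^t)$ for causal CSI. The decoder sees only $Y^n$. The capacity region is the closure of the set of rates achievable with vanishing average error probability.

*B) The MACCE with CSI:* There is no $W_0$. Before transmission, the encoders hold a conference of any number of rounds, in which encoder 1 sends at most $nC_{12}$ bits and encoder 2 at most $nC_{21}$ bits. As in [6], the conference does not depend on the state. Its transcript replaces $W_0$ in the encoder functions.

Our converses for the MACCM use only three properties of the messages: they are independent of $S^n$; $W_1$ and $W_2$ are independent given $W_0$; and $H(W_0,W_1,W_2|Y^n)=o(n)$. They therefore also hold for non-uniform messages, with
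$$nR_0=H(W_0),\qquad nR_i=H(W_i|W_0).\tag{3}$$

## III. MAIN RESULTS

### III-A) The two-user MACCM with CSI

***Theorem 1 (Discrete MACCM):***

**I)** There is an absolute constant $c$ such that the following holds for channel (1), with $\gamma=c(\log Q)^{5/6}$. Every triple achievable with non-causal CSI satisfies
$$R_0+2R_1+2R_2\le 2\log Q+\gamma.\tag{4}$$
Every triple with $R_0+2R_1+2R_2\le 2\log Q$ is achievable with non-causal CSI. Every triple with $R_0+2R_1+2R_2\le 2\log Q-\gamma$ is achievable with causal CSI.

**II)** Consider any finite-alphabet channel in which $Y$ is a function of $(X_1,X_2,S)$. With non-causal CSI and $R_2=0$, the capacity region is the closure of the union of the regions
$$R_1\le H(Y|U,S),\qquad R_0+R_1\le H(Y)-I(U,Y;S),\tag{5}$$
over finite $U$, laws $P_{U|S}P_{X_1|US}$ and functions $X_2=f(U,S)$.

***Remarks:***

1. If the decoder of (1) knows $G$, the capacity region is $R_1,R_2\le\log Q$, $R_0+R_1+R_2\le2\log Q$. So the decoder's ignorance costs the common message nothing, but asymptotically halves the private sum rate.
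2. Time sharing is not the only scheme that asymptotically meets (4). For $M=1$ and $N=2$, both users can transmit in one slot and then jointly describe the two column directions in the next, in the manner of [10]. This also delivers two symbols in two slots. The converse shows that no combination of precoding and state description does better.

***Proof of Theorem 1:***

*Part I) Achievability.* In every state, one encoder alone can reach $Q'=Q$ outputs, and the two together can reach $Q'=Q^2$. By [4], with the output as the auxiliary variable, the rate $\log Q'$ is achievable with non-causal CSI.

For causal CSI, colour the outputs independently at random with $\lceil Q'/\ln Q'\rceil$ colours. A given colour is unreachable in a given state with probability $O(Q'^{-1/2})$. Fix a colouring that is this good on average, and use the strategies "produce an output of colour $j$". By Fano's inequality, they achieve $\log Q'-\log\log Q'-O(1)$. Time sharing among the three messages gives both inner bounds.

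*Converse, Step 1: reduction.* Identify $\mathbb F_q^M$ with the field $\mathbb F=\mathbb F_Q$. Generate $G_t=\Xi_tK_t$, where $K_t$ is uniform on $GL_2(\mathbb F)$ and $\Xi_t$ is an independent uniform injective $\mathbb F_q$-linear map from $\mathbb F^2$ to $\mathbb F_q^N$. Give $\Xi^n$ to the decoder. Its output is then equivalent to
$$Y_t=K_t(X_{1,t},X_{2,t})^{\mathsf T}\in\mathbb F^2.$$

Fix values of $W_0$ and $\Xi^n$. Now $W_1,W_2,K^n$ are independent. Write $W=(W_1,W_2)$ and $Y=Y^n$.

For the rest of Part I, logarithms have base $Q$. Let $\beta=1/\log_2Q$, the value of one bit, and let $\epsilon=\beta^{1/6}$. All implied constants are absolute. We will prove
$$H(W)\le H(Y|W)+H(W|Y)+O(\epsilon n).\tag{6}$$
In words, each decodable private symbol brings one symbol of randomness from the state into the output.

Average (6) over $(W_0,\Xi^n)$ and add it to
$$n(R_0+R_1+R_2)\le 2n-H(Y|W_0,W,\Xi^n)+o(n).$$
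This gives (4), so it remains to prove (6).

A *random set* will mean any function from the finite sample space to the subsets of $[n]$. Its entropy is at most $\beta n$. We repeatedly use the fact that conditioning on a variable changes an entropy, or a mutual information, by at most the entropy of that variable.

*Lemma 1:* Let $Y_t\in\ell_t$, $t\in[n]$, be random points and affine lines in $\mathbb F^2$. Let $U$ be any random variable on the same finite space. For a random set $\Delta$, define
$$d(\Delta)=\mathbb E|\Delta|-I(Y_\Delta;\ell_\Delta|U,\Delta),$$
$$g(\Delta)=\mathbb E|\Delta|-H(Y_\Delta|\ell_\Delta,U,\Delta)-H(\ell_\Delta|Y_\Delta,U,\Delta).$$
Then every random set $J$ has a random subset $\Delta\subseteq J$ with
$$2d(J)\le 2d(\Delta)+g(\Delta)+O(\epsilon^2n).\tag{7}$$

The lemma is a multi-letter entropy form of the spectral point–line incidence bound [15]. The weights in its proof are related to blockwise density [16], and their update rule is online gradient descent [17].

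*Proof of Lemma 1:* Note first that
$$2d(\Delta)+g(\Delta)=3\mathbb E|\Delta|-H(Y_\Delta|U,\Delta)-H(\ell_\Delta|U,\Delta).\tag{8}$$

Consider the point–line matrix $\Psi(y,l)=Q\,\mathbf 1[y\in l]-1$. There are $Q(Q+1)$ lines, $Q+1$ through each point, and one through each pair of distinct points. Hence
$$(\Psi\Psi^{\mathsf T})(y,y')=Q^3\,\mathbf 1[y=y']-Q,$$
and $\Psi$ has operator norm at most $Q^{3/2}$.

Suppose for now that $J$ and $U$ are constant. Let $p$ denote the law of $(Y_J,\ell_J)$ and any of its marginals. For $\alpha\in\mathbb R^n$, put
$$s(y)=\max_{E\subseteq J}Q^{\frac32|E|+\langle\alpha,\mathbf 1_E\rangle}p(y_E),\qquad s'(l)=\max_{E\subseteq J}Q^{\frac32|E|-\langle\alpha,\mathbf 1_E\rangle}p(l_E).$$
Let $f(y)=p(y)/\sqrt{s(y)}$ and $f'(l)=p(l)/\sqrt{s'(l)}$. Let $f_E,f'_E$ be their sums over the coordinates outside $E$. Then
$$f_E(y_E)^2\le p(y_E)\,Q^{-\frac32|E|-\langle\alpha,\mathbf 1_E\rangle},$$
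and likewise for $f'_E$ with $-\alpha$. Therefore $\|f_E\|_2\|f'_E\|_2\le Q^{-3|E|/2}$. Expanding $\prod_{t\in J}(1+\Psi(y_t,l_t))$ gives
$$\mathbb E\,\frac{Q^{|J|}f(Y_J)f'(\ell_J)}{p(Y_J,\ell_J)}\le\sum_{E\subseteq J}\langle f_E,\Psi^{\otimes E}f'_E\rangle\le 2^{|J|}.$$

Let the random sets $E,E'$ attain $s(Y_J)$ and $s'(\ell_J)$. Gibbs' inequality gives $\mathbb E[-\log p(Y_E)]\ge H(Y_E|E)$, and likewise for $\ell_{E'}$. By Jensen's inequality,
$$2\big(|J|-I(Y_J;\ell_J)\big)\le\mathbb E\Big[\tfrac32(|E|+|E'|)+\langle\alpha,\mathbf 1_E-\mathbf 1_{E'}\rangle\Big]-H(Y_E|E)-H(\ell_{E'}|E')+2\beta n.\tag{9}$$

Return to general $J$ and $U$. We vary $\alpha$ to make $E$ and $E'$ agree on average. Let $r=\lceil\beta^{-2/3}\rceil$, $\eta=r^{-1/2}$, $\Theta_0=J$ and $b_0=0$. For $j=1,\dots,r$, apply (9) conditionally on $(U,\Theta_{j-1})$, with $\alpha=-\eta b_{j-1}$. Call the resulting sets $E_j,E'_j$, and put
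$$\Theta_j=(\Theta_{j-1},E_j,E'_j),\qquad b_j=b_{j-1}+\mathbf 1_{E_j}-\mathbf 1_{E'_j}.$$
Since $H(\Theta_r)=O(r\beta n)$, each averaged left side is at least $2d(J)-O(r\beta n)$.

Let $\Delta_i$ consist of the indices lying in at least $i$ of the sets $E_j$ and in at least $i$ of the sets $E'_j$. Then
$$\sum_j(|E_j|+|E'_j|)=2\sum_i|\Delta_i|+\|b_r\|_1,$$
$$\sum_j\langle-\eta b_{j-1},b_j-b_{j-1}\rangle\le\tfrac\eta2\big(rn-\|b_r\|_2^2\big).$$

Given $(U,\Theta_r)$, all these sets are fixed. By submodularity, replacing two of the $E_j$ by their union and intersection does not increase the sum of the entropies. Repeating this until the sets form a chain shows that
$$\sum_jH(Y_{E_j}|U,\Theta_r)\ge\sum_iH(Y_{\Delta_i}|U,\Theta_r).$$
The same holds for $\ell$ and the $E'_j$.

Now sum the $r$ instances of (9). Use $\frac32\|b_r\|_1-\frac\eta2\|b_r\|_2^2\le 9n/(8\eta)$, replace the conditioning on $\Theta_r$ by conditioning on $\Delta_i$, and apply (8). This yields
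$$2d(J)\le\frac1r\sum_{i=1}^r\big(2d(\Delta_i)+g(\Delta_i)\big)+O\big((r^{-1/2}+r\beta)n\big).$$
The error is $O(\epsilon^2n)$, so some $\Delta_i$ satisfies (7). □

*Step 2: revealing some directions.* Let $A_{i,t}$ be the span of the $i$-th column of $K_t$, and let $\ell_{i,t}=Y_t+A_{i,t}$. This is the line along which encoder $i$ can move the output. The line $\ell_{1,t}$ is a function of $(W_2,K^n)$, and $\ell_{2,t}$ is a function of $(W_1,K^n)$.

For random sets $T_1,T_2$, define
$$\Gamma=(T_1,T_2,A_{1,T_1},A_{2,T_2}),\qquad F_i=\ell_{i,T_i},$$
$$U_1=(W_2,\Gamma,F_1),\qquad U_2=(W_1,\Gamma,F_2).$$
Given $\Gamma$, the variable $F_i$ is a function of $Y_{T_i}$. Write $\tilde H$ for entropy conditioned additionally on $(W,\Gamma)$.

Among the finitely many pairs $(T_1,T_2)$, choose one that minimizes
$$\Phi=H(Y_{T_1}|U_1)+H(Y_{T_2}|U_2)+\tilde H(Y)-\epsilon\,\mathbb E(|T_1|+|T_2|).$$
Comparison with the pair of empty sets gives
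$$H(Y_{T_1}|U_1)+H(Y_{T_2}|U_2)+\tilde H(Y)\le H(Y|W)+2\epsilon n.\tag{10}$$
Since $W_1$ is independent of $(W_2,K^n)$, we also have
$$I(W_1;U_1,\ell_{1,[n]})\le H(T_1,T_2)\le2\beta n.\tag{11}$$

We claim that every set $J\subseteq T_i^c$ determined by $(T_1,T_2)$ satisfies
$$\mathbb E|J|\le\tilde H(Y_J|F_i)+O(\epsilon n).\tag{12}$$

By symmetry, take $i=1$. Use Lemma 1 with $\ell=\ell_1$ and $U=U_1$. Let $J^*$ maximize $d$ over all random subsets of $T_1^c$, and let $\Delta\subseteq J^*$ be given by the lemma. Since $d(\Delta)\le d(J^*)$, (7) and (8) imply
$$g(\Delta)\ge-O(\epsilon^2n),\qquad 2d(J^*)\le3\mathbb E|\Delta|+O(\epsilon^2n).\tag{13}$$

Evaluate $\Phi$ at $(T_1\cup\Delta,T_2)$. At a cost of $3\beta n$, we may also condition its three entropies on $\Delta$. They then change as follows.

- The first grows by at most $H(Y_\Delta|\ell_{1,\Delta},U_1,\Delta)$.
- The second does not grow.
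- The third falls by at least $I(Y;A_{1,\Delta}|W,\Gamma,\Delta)$.

Because $U_1$ is a function of $(Y,W,\Gamma)$,
$$I(Y;A_{1,\Delta}|W,\Gamma,\Delta)\ge H(A_{1,\Delta}|W,\Gamma,\Delta)-H(\ell_{1,\Delta}|Y_\Delta,U_1,\Delta).$$

Each pair $(A_{1,t},A_{2,t})$ is uniform on $Q(Q+1)$ values. So the $2n$ directions have entropy at least $2n-3\beta n$ given $(W,T_1,T_2,\Delta)$. Each single direction has entropy at most $\log(Q+1)\le1+\beta$. The directions in $\Gamma$ are among those outside $A_{1,\Delta}$, and therefore
$$H(A_{1,\Delta}|W,\Gamma,\Delta)\ge\mathbb E|\Delta|-5\beta n.$$

The change in $\Phi$ is thus at most $-g(\Delta)-\epsilon\,\mathbb E|\Delta|+8\beta n$. By minimality, it is non-negative. With (13), this gives $\mathbb E|\Delta|=O(\epsilon n)$, and then $d(J)\le d(J^*)=O(\epsilon n)$. Finally, by (11),
$$I(Y_J;\ell_{1,J}|U_1)\le I(W_1;\ell_{1,J}|U_1)+H(Y_J|W_1,U_1)\le2\beta n+\tilde H(Y_J|F_1).$$
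This proves (12).

*Step 3: counting.* Let $T=T_1\cap T_2$. By (11), its symmetric version and the chain rule,
$$H(W_i)-2\beta n\le H(W_i|U_i)=H(Y_{T_i}|U_i)-\tilde H(Y_{T_i}|F_i)+H(W_i|U_i,Y_{T_i}).\tag{14}$$
The last terms satisfy
$$\begin{aligned}\sum_iH(W_i|U_i,Y_{T_i})&\le H(W_1|W_2,\Gamma,Y_T)+H(W_2|\Gamma,Y_T)\\&\le H(W|Y)+2\mathbb E|T^c|-\tilde H(Y|Y_T).\end{aligned}\tag{15}$$

We have $2|T^c|=|T_1^c|+|T_2\setminus T_1|+|T_2^c|+|T_1\setminus T_2|$. Apply (12) with $i=1$ to the first two sets, and with $i=2$ to the last two. Also use
$$\tilde H(Y_{T_2\setminus T_1}|F_1)\le\tilde H(Y_T|\ell_{1,T})+\tilde H(Y_{T_2}|Y_T)$$
and its symmetric version. We obtain
$$2\mathbb E|T^c|\le\sum_i\Big[\tilde H(Y|F_i)+\tilde H(Y_{T_i}|Y_T)+\tilde H(Y_T|\ell_{i,T})\Big]+O(\epsilon n).\tag{16}$$

Two facts simplify the sum of these bounds. First, by the chain rule,
$$\tilde H(Y|F_i)-\tilde H(Y_{T_i}|F_i)+\tilde H(Y_{T_i}|Y_T)=\tilde H(Y|Y_T).$$
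Second, the two lines in each slot meet only at $Y_t$. So, given $\Gamma$, the variable $Y_T$ is equivalent to $(\ell_{1,T},\ell_{2,T})$, and
$$\tilde H(Y_T|\ell_{1,T})+\tilde H(Y_T|\ell_{2,T})\le\tilde H(Y_T).$$

Summing (14) over $i$ and inserting (15) and (16) now gives
$$H(W)\le H(Y_{T_1}|U_1)+H(Y_{T_2}|U_2)+\tilde H(Y)+H(W|Y)+O(\epsilon n).$$
With (10), this is (6).

*Part II)* With $V_2$ constant and $R_2=0$, Theorem 1-I of [6] states that the rates
$$R_1\le I(V_1;Y|U)-I(V_1;S|U),\qquad R_0+R_1\le I(U,V_1;Y)-I(U,V_1;S)$$
are achievable for any $P_{UV_1|S}$, $X_1=f_1(V_1,U,S)$ and $X_2=f(U,S)$. Take $V_1=Y$, and let $f_1$ select an input that produces this output. The result is (5).

The converse resembles that for the semideterministic broadcast channel [18]. Let $\tau$ be uniform on $[n]$ and $U=(\tau,W_0,Y^{\tau-1},S_{\tau+1}^n)$. The Gel'fand–Pinsker converse gives $R_0\le I(U;Y)-I(U;S)+o(1)$. Also,
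$$nR_1-o(n)\le H(Y^n|W_0,S^n)\le nH(Y|U,S,X_2).$$

By the functional representation lemma [19], we can write $X_2=f(U,\Lambda,S)$ with $\Lambda$ independent of $(U,S)$. Generate $X_1$ from $P_{X_1|USX_2}$. For $U'=(U,\Lambda)$ we have
$$I(U';S)=I(U;S),\quad I(U';Y)\ge I(U;Y),\quad H(Y|U',S)=H(Y|U,S,X_2).$$
The bound on $R_1$, and the sum of the two bounds, give (5) with $U'$. ■

We now turn to the Gaussian channel. Assume $M_1<N$, and put
$$k=M_1,\qquad D=\min(N,M_1+M_2).$$
Let $\sigma$ be the uniform probability measure on the $k$-dimensional subspaces $V$ of $\mathbb R^D$. An *$L$-plate parallel to $V$* is a translate of
$$\{v+w:\ v\in V,\ |v|\le L,\ w\perp V,\ |w|\le1\}.$$
Let $\mathcal M_Lf(V)$ be the supremum of $\int|f|$ over these plates, and define
$$B_p(L)=\sup_{f\ne0}\frac{\int(\mathcal M_Lf)^p\,d\sigma}{\int|f|^p}.$$
For $k=1$, the *Kakeya maximal conjecture* in $\mathbb R^D$ states, after rescaling, that $B_D(L)=L^{o(1)}$.

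***Theorem 2 (Gaussian MACCM):*** Consider channel (2) with $M_1<N$ and with either causal or non-causal CSI, as $P\to\infty$. Implied constants depend only on $p$ and the antenna numbers.

**I)** For each fixed $p\ge1$, the maximum of $R_0+pR_1+R_2$ over the capacity region is
$$\frac D2\log P+\log B_p(\sqrt P)+O(\log\log P).\tag{17}$$
To this accuracy, the maximum is attained with $R_2=0$. If $M_2\ge N$, it is attained with any division of $R_0+R_2$.

**II)** If $2M_1\ge D$, every achievable triple satisfies
$$R_0+\frac D{M_1}R_1+R_2\le\frac D2\log P+O(\log\log P).\tag{18}$$
If in addition $R_2=0$ or $M_2\ge N$, time sharing achieves this region within $O(\log\log P)$.

***Remarks:***

1. Let $M_1=1$, and suppose that $R_2=0$ or $M_2\ge N$. By (17) with $p=D$, time sharing achieves the capacity region within $o(\log P)$ *if and only if* the Kakeya maximal conjecture holds in $\mathbb R^D$. The conjecture holds for $D=2$ [20]. For $D=3$, the weaker set conjecture was proved in [21], and a proof of the maximal conjecture is announced in [22]. Our proofs use none of these results.
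2. Let $M_1=M_2=1$ and $N\ge2$. Then (18) and its symmetric version bound $R_1+R_2$ by $(\frac43+o(1))\cdot\frac12\log P$. We do not prove the Gaussian analogue of (4), which would replace $\frac43$ by $1$.

***Proof of Theorem 2:***

*Part I) Converse.* Let $L=\sqrt P$. Give the decoder an orthonormal basis $O_t$ of the column space of $G_t$, chosen as a function of that space. In these coordinates, a sufficient statistic is
$$Y_t=a_t+b_t+Z_t\in\mathbb R^D.$$
Here $a_t$ is a function of $(W_0,W_2,S^n)$, and $b_t$ lies in the column space $V_t$ of $O_t^{\mathsf T}G_{1,t}$. The $V_t$ are i.i.d. with law $\sigma$, and independent of $W'=(W_0,W_2,O^n)$.

By the Cauchy–Schwarz inequality, the time averages of $\mathbb E|a_t|$ and $\mathbb E|b_t|$ are $O(L)$. Hence $h(Y^n)\le nD\log L+O(n)$, and all quantities below are finite.

Put $U_t=(W',Y^{t-1},V_{t+1}^n)$. The Csiszár sum identity [19] gives $h(Y^n|W')=\sum_t[h(Y_t|U_t)+I(U_t;V_t)]$. By Fano's inequality,
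$$\begin{aligned}n(R_0+R_2)&\le nD\log L-\sum_t\big[h(Y_t|U_t)+I(U_t;V_t)\big]+O(n),\\ nR_1&\le h(Y^n|W',S^n)+O(n)\le\sum_th(Y_t|U_t,V_t,a_t)+O(n).\end{aligned}\tag{19}$$

Partition $\mathbb R^D$ into cubes of diameter $1/2$, and let $J_t$ name the cubes containing $b_t/L$ and $Z_t$. The first-moment bounds give $\sum_tH(J_t)=O(n)$. We may therefore add $J_t$ to the conditioning in the last sum of (19). Given $(V_t,a_t,J_t)$, the output lies in one $L$-plate parallel to $V_t$.

Drop the index $t$, and let $f_u^p$ be the density of $Y$ given $U=u$. Applying Gibbs' inequality first on the plate and then to $V$, we get
$$p\,h(Y|U,V,a,J)-h(Y|U)\le\mathbb E\log\big(\mathcal M_Lf_U(V)\big)^p\le I(U;V)+\log B_p(L).$$
Together with (19), this gives the upper bound in (17), with error $O(1)$.

*Achievability.* We turn a nearly extremal function into a causal code. Below, $c$ denotes constants that may vary.

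*Lemma 2:* For large $L$, there is a set $\mathcal E\subset\mathbb Z^D$ in the ball of radius $cL$ about the origin, coloured with $m$ colours, such that:

- $m^p/|\mathcal E|\ge B_p(L)/(\log L)^c$;
- for every $V$ outside a set of measure at most $1/\log L$, some translate of $V$ passes within distance $c$ of a point of each colour.

*Proof of Lemma 2:* We use dyadic pigeonholing and the standard random-symmetry argument; compare [23].

A plate meets $O(1)$ cubes of a grid of side $L$. So some $f\ge0$ supported in $[0,L)^D$ attains $B_p(L)$ up to a constant factor. Let $F(z)$ be its integral over $z+[0,1)^D$. Let $\mathcal M'F(V)$ be the largest sum of $F$ over the lattice points within distance $1+\sqrt D$ of a translate of $V$. Then $\mathcal M_Lf\le\mathcal M'F$ and $\sum F^p\le\int f^p$.

Discarding the values of $F$ below $\max F/(2(L+1)^D)$ at most halves $\mathcal M'F$. This leaves $O(\log L)$ dyadic level sets. Pigeonhole over these sets, and then over the dyadic values of their maximal functions. We obtain a set $\mathcal E_0$, an integer $m_0\ge1$, and a set $\Omega=\{\mathcal M'\mathbf 1_{\mathcal E_0}\ge m_0\}$ of measure $\omega$, with
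$$m_0^p\,\omega/|\mathcal E_0|\ge B_p(L)/(\log L)^c.$$

Take $\lceil\omega^{-1}\ln(2\log L)\rceil$ independent uniform rotations. For some outcome, the rotated copies of $\Omega$ cover all but measure $1/(2\log L)$. Let $\mathcal E$ be the union of the corresponding copies of $\mathcal E_0$, rounded to $\mathbb Z^D$. Rounding is $O(1)$-to-one on each copy. So every covered $V$ has a translate within distance $c$ of $m_1=\lceil m_0/c\rceil$ points of $\mathcal E$.

Colour $\mathcal E$ at random with $m=\max\{1,\lfloor m_1/((D+1)\ln L)\rfloor\}$ colours. Any given $m_1$ points miss a colour with probability $O(1/L)$. Averaging over $V$ yields the required colouring. □

Let the decoder keep $D$ antennas, so that $G$ now has $D$ rows and $V$ is the column space of $G_1$. Apply Lemma 2 with $L=\sqrt P/(c\log P)$.

Declare an outage if $V$ is exceptional, or if $G$, $G_1$ or $G_2$ has a singular value below $1/\log L$. This has probability $O(1/\log L)$. In an outage, both encoders send zero.

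Otherwise, let $e_1,\dots,e_m$ be points of the $m$ colours near one translate of $V$, chosen as a function of $V$. Given symbols $u\in\{1,\dots,\lceil L\rceil\}^D$ and $j\in[m]$, the encoders send
$$\binom{X_1}{X_2}=G^\dagger(u+e_1)+\binom{G_1^\dagger(e_j-e_1)}{0},\tag{20}$$
where $\dagger$ denotes the pseudoinverse. Encoder 2 needs only $u$ and the current state. The inputs have norm $O(L\log L)\le\sqrt P$, and $Y=u+e_j+O(1)+Z$.

In an outage, define $e_j$ to be a fixed point of colour $j$. Take $u$ and $j$ independent and uniform. The lattice point $u+e_j$ has $O(L^D)$ possible values, so outages contribute $O(1)$ to its conditional entropy. Hence $H(u+e_j|Y)=O(1)$, and
$$I(u;Y)\ge D\log L-\log|\mathcal E|-O(1),\qquad I(j;Y|u)\ge\log m-O(1).$$

Successive decoding on the memoryless MAC with inputs $(u,j)$ achieves these rates as $(R_0,R_1)$. A $\sqrt P$-plate is covered by $O((\log P)^k)$ $L$-plates, so $B_p(\sqrt P)\le(\log P)^cB_p(L)$. This proves (17).

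If $M_2\ge N$, replace (20) by $X_1=G_1^\dagger(e_j-e_1)$ and $X_2=G_2^\dagger(u+e_1)$. Encoder 1 no longer needs $u$, so $u$ can carry both $W_0$ and $W_2$.

*Part II)* Channel inversion with the same kind of outage rule achieves $R_0=\frac D2\log P$, or $R_1=\frac k2\log P$, within $O(\log\log P)$. If $M_2\ge N$, it also achieves $R_2=\frac D2\log P$ to this accuracy.

By Part I, it remains to show that $B_p(L)=O((\log L)^p)$ for $p=D/k\le2$. We recall the classical Fourier argument [24], [25].

As in Lemma 2, we may assume that $f\ge0$ is supported in a cube of side $L$. Choose a Schwartz function $\psi\ge0$ with compactly supported Fourier transform and $\psi\ge1$ on the ball of radius 2. Then
$$\mathcal M_Lf(V)\le c\sup_a\int_{a+V}f*\psi.$$

Split $\psi$ smoothly into a piece with frequencies $O(1/L)$ and $O(\log L)$ pieces $\psi_\rho$ with frequencies of dyadic size $\rho=O(1)$. The first piece contributes at most $cL^{k-D}\|f\|_1\le c\|f\|_p$.

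Put $\mathcal T_\rho f(V)=\sup_a|\int_{a+V}f*\psi_\rho|$. The kernel bound $|\psi_\rho(x)|\le c\rho^D(1+\rho|x|)^{-D-1}$ gives $\mathcal T_\rho f\le c\rho^{D-k}\|f\|_1$. Fourier inversion on $V^\perp$ and the Cauchy–Schwarz inequality give
$$\mathcal T_\rho f(V)^2\le c\rho^{D-k}\int_{\xi\in V^\perp,\ |\xi|\asymp\rho}|\hat f(\xi)|^2.$$
Averaging over $V$ introduces the weight $c|\xi|^{-k}$ on $\mathbb R^D$. Hence $\|\mathcal T_\rho f\|_2\le c\rho^{D/2-k}\|f\|_2$. Interpolation gives
$$\|\mathcal T_\rho f\|_p\le c\rho^{D/p-k}\|f\|_p=c\|f\|_p.$$
Summing over $\rho$ completes the proof. ■

### III-B) The two-user MACCE with CSI

***Theorem 3 (Discrete and Gaussian MACCE):*** The following hold for causal and for non-causal CSI, uniformly in $C_{12}$ and $C_{21}$.

**I)** For channel (1), with $\gamma$ as in Theorem 1, the two regions
$$R_1+R_2+(R_1-C_{12})^++(R_2-C_{21})^+\le2\log Q\mp\gamma\tag{21}$$
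are inner and outer bounds on the capacity region. In particular, the sum capacity is
$$\min\Big\{\log Q+\tfrac12(C_{12}+C_{21}),\ 2\log Q\Big\}+O(\gamma).$$

**II)** For channel (2) with $N/2\le M_1<N\le M_2$, the capacity region is, within $O(\log\log P)$,
$$R_1+R_2+\Big(\frac N{M_1}-1\Big)(R_1-C_{12})^+\le\frac N2\log P.\tag{22}$$

***Remark:*** By (21), channel (1) supports the sum rate $2\log Q$ only if the links can carry both messages, up to $\gamma$ bits per use. With an informed decoder, the same sum rate needs no conference.

***Proof of Theorem 3:***

For achievability, use Willems' reduction [2], as in [6]. The encoders exchange message parts of rates $\min(R_1,C_{12})$ and $\min(R_2,C_{21})$, and treat them as a common message. Theorems 1-I and 2-II then give the inner bounds.

For the converse, let $W_0$ be the conference transcript. The messages and the transcript are independent of $S^n$. The message pairs that produce a given transcript form a product set, so $W_1$ and $W_2$ are independent given $W_0$. Thus (4) and (18) hold for the rates $R'_0,R'_1,R'_2$ defined by (3). These rates sum to $R_1+R_2$. Moreover,
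$$nR'_1=H(W_1|W_0,W_2)\ge nR_1-H(W_0|W_2)\ge n(R_1-C_{12}).$$
So $R'_1\ge(R_1-C_{12})^+$, and similarly $R'_2\ge(R_2-C_{21})^+$. Substitution gives (21) and (22). ■

## IV. CONCLUSION

Additive interference known non-causally to both encoders of a Gaussian MAC costs nothing [6]. A channel matrix known only to the encoders can cost half of the sum capacity. On the symmetric two-user finite-field channel, time sharing is optimal up to $o(\log Q)$ for all three messages, and full multiplexing requires sharing essentially both messages.

On the Rayleigh channel with degraded message sets, or with one encoder having at least $N$ antennas, the loss is determined within $O(\log\log P)$ by a Kakeya maximal norm. The Rayleigh channel with two private messages and $M_1,M_2<N$ remains open. Step 2 of the proof of Theorem 1 does not carry over directly, because the leading digits of a real direction affect the signal at every power level.
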